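# Lower Bounds and the Cost of Feasibility for Relaxed Cocoercive Variational Inequalities on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a $\mu$-Lipschitz, relaxed $(\lambda,\gamma)$-cocoercive mapping are needed to solve its variational inequality on the unit ball of a Hilbert space with small residual $\varepsilon$. Under the customary assumption $\gamma>\lambda\mu^2$, $O(\log(1/\varepsilon))$ evaluations suffice. For $\lambda\mu^2-\mu<\gamma<\lambda\mu^2$ and dimension at least four, we prove that the optimal number has order $\log^2(1/\varepsilon)$ when the mapping is given on the whole space. Suppose in addition that $\gamma\le\lambda\mu^2/500$ and that the dimension exceeds a constant multiple of $\log(1/\varepsilon)$. If evaluations are allowed only within distance $\delta$ of the ball, the optimal order is then $1/(\varepsilon+\delta)+\log^2(1/\varepsilon)$. The lower bounds hold for randomized methods and for problems with exactly one solution.

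## 1. Introduction

Consider a nonempty closed convex set $K$ in a real Hilbert space $H$. The variational inequality for a mapping $A:K\to H$ asks for $x\in K$ such that
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in K. \tag{1}$$
Its solution set is written $VI(K,A)$. Fix $\lambda,\gamma,\mu>0$. We call $A$ *admissible* if it is $\mu$-Lipschitz and relaxed $(\lambda,\gamma)$-cocoercive. The latter means that
$$\langle Ax-Ay,x-y\rangle\ge\gamma\|x-y\|^2-\lambda\|Ax-Ay\|^2 \tag{2}$$
for all $x,y$ in its domain. Put
$$\kappa=\frac{\gamma-\lambda\mu^2}{\mu}. \tag{3}$$

Projection methods for admissible mappings were studied by Verma [1] and many later authors. Shehu [2] combined (1) with a fixed point problem and a generalized mixed equilibrium problem. When these two problems are trivial, his scheme reads
$$\begin{aligned}
y_j&=P_K[(1-\alpha_j)x_j],\\
x_{j+1}&=(1-\beta_j)x_j+\beta_jP_K(y_j-s_jAy_j),
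\end{aligned} \tag{4}$$
where $P_K$ is the metric projection, $x_1\in K$, $\alpha_j,\beta_j\in(0,1)$, and $0<s_j<2\kappa/\mu$. Wu and Cheng [3, Section 4] repaired the last step of his convergence proof. They observed that (2) makes $A$ one-to-one and deduced that the solution set is a singleton.

The restriction on $s_j$ presupposes $\kappa>0$. In that case $A$ is strongly monotone (compare Saeidi [4]), and the plain projection method converges linearly. The injectivity used in [3], however, holds for every $\kappa$, and with a uniform constant. It is therefore natural to ask how much of the fast convergence survives when $\kappa<0$.

Evens et al. [5] developed splitting methods for semimonotone operators, a class that includes (2). Alacaoglu, Kim, and Wright [6] obtained residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations, up to a logarithm, under cohypomonotonicity with constant less than $1/\mu$. Their assumption concerns the sum of $A$ and the normal cone of $K$, whereas (2) concerns $A$ alone. For recent work on the role of geometry in variational inequalities, see [7]. On the side of lower bounds, the order $1/\varepsilon$ for monotone problems in [8] comes from mappings whose conditioning deteriorates as $\varepsilon\to0$. The bounds of Hirsch, Papadimitriou, and Vavasis [9] concern general Lipschitz mappings.

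Prompted by the argument of Wu and Cheng, we take $K$ to be the unit ball and keep $\lambda,\gamma,\mu$ fixed. We prove that every $\kappa<0$ rules out a uniform linear rate, already in dimension four. For $-1<\kappa<0$, the exact order is $\log^2(1/\varepsilon)$ if $A$ is admissible and available on all of $H$. If moreover $\gamma\le\lambda\mu^2/500$ and the dimension is large, a method that evaluates $A$ only in $K$, as (4) does, needs order $1/\varepsilon$ evaluations. For these parameters we determine the whole trade-off between the two orders. To our knowledge, both lower bounds are new.

Several ideas are borrowed. Nested binary search is the mechanism of the lower bound of Etessami et al. [10] for Tarski fixed points. Hidden paths go back to [9], and we reveal random directions one at a time as in Carmon et al. [11]. The logarithmic cutoff comes from John's spiral [12]. The upper bound uses a constructive form of the classical continuity method; see [13] for a related use of that method under an angle condition.

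## 2. Preliminaries

From now on, $K$ is the closed unit ball of $H$, and
$$K_\delta=\{x\in H:\|x\|\le1+\delta\},\quad 0\le\delta\le\infty.$$
A point $x\in K$ is an *$\varepsilon$-solution* if
$$\|x-P_K(x-\mu^{-1}Ax)\|\le\varepsilon. \tag{5}$$
The $0$-solutions are exactly the points of $VI(K,A)$.

A *$\delta$-method* knows $\lambda,\gamma,\mu,\varepsilon,\delta$, evaluates $A$ at finitely many points of $K_\delta$, and returns a point of $K$. Each choice may be any measurable function of the previous answers and of a random seed. Let $Q(\varepsilon,\delta)$ be the least $q$ such that some $\delta$-method with at most $q$ evaluations returns an $\varepsilon$-solution with probability at least $1/2$, for every admissible $A:K_\delta\to H$.

Replacing $(A,\lambda,\gamma)$ by $(A/\mu,\lambda\mu,\gamma/\mu)$, we assume $\mu=1$ in all lemmas and proofs. Then $\kappa=\gamma-\lambda$. Constants may depend on $\lambda,\gamma,\mu$ and on the numerical data of a lemma, but never on $H$, $\varepsilon$, or $\delta$. We write $r_+=\max\{r,0\}$, $A_t=A+tI$, and $B(x,r)$ for a closed ball.

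**Lemma 1** (see [14, Lemma 2.2]). *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $\|w\|\le1$, and $r>0$, then $\Pr(\langle w,v\rangle>r)\le\exp(-dr^2/2)$.*

**Lemma 2.** *If $\kappa>-1$, there is $m\in(0,1]$ such that every admissible $A$ satisfies*
$$\|A_tx-A_ty\|\ge m\|x-y\|,\quad\forall t\ge0. \tag{6}$$

*Proof.* The case $t\ge2$ is clear. For $x\ne y$, put $h=(x-y)/\|x-y\|$ and $k=(Ax-Ay)/\|x-y\|$. Then $\|k+th\|$ is a continuous function of $(\langle k,h\rangle,\|k\|,t)$ on the compact set defined by
$$|\langle k,h\rangle|\le\|k\|\le1,\qquad\langle k,h\rangle\ge\gamma-\lambda\|k\|^2,\qquad0\le t\le2.$$
At a zero of this function we would have $\|k\|=-\langle k,h\rangle=t\le1$, and hence $\lambda t^2-t-\gamma\ge0$. This is impossible, because this convex polynomial is negative at $0$ and at $1$. □

**Lemma 3.** *If $\kappa>-1$, there is $C_0$ with the following property. Let $A:K_\delta\to H$ be admissible, $t\ge0$, $\|A_tx-y\|\le r$, and $B(x,C_0r)\subset K_\delta$. Then at most $C_0$ evaluations in $B(x,C_0r)$ produce a point $x'$ of this ball with $\|A_tx'-y\|\le r/2$.*

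*Proof.* For $t\ge2$, take $x'=x-(A_tx-y)/t$. Then $A_tx'-y=Ax'-Ax$, so the assertion holds with constant $1$.

Suppose that it holds for $t'=t+m/5$ with constant $C$. Put $y'=y+(m/5)x$, so that $A_{t'}x-y'=A_tx-y$. Two applications give $x'$ with $\|A_{t'}x'-y'\|\le r/4$. By (6), $\|x'-x\|\le5r/(4m)$. Hence
$$\|A_tx'-y\|\le\|A_{t'}x'-y'\|+\frac m5\|x'-x\|\le\frac r2.$$
So the assertion holds for $t$ with constant $2C$. Take $C_0=2^{\lceil10/m\rceil}$. □

The remaining lemmas serve the lower bounds. A pair $(h,k)\in H\times H$ has *margin* $\eta>0$ if
$$\|k\|\le(1-\eta)\|h\|,\qquad\langle k,h\rangle+\lambda\|k\|^2\ge(\gamma+\eta)\|h\|^2. \tag{7}$$
A mapping $F:H\to H$ has margin $\eta$ if all its increments $(x-y,Fx-Fy)$ do. Such a mapping is admissible. Its margin is preserved by translations and by the rescaling $\rho F(\cdot/\rho)$.

**Lemma 4.** *Let $\eta,M,R_0>0$.*

(i) *There is $\eta'>0$ such that, if $(h,k)$ has margin $\eta$ and $\|h'-h\|,\|k'-k\|\le\eta'\|h\|$, then $(h',k')$ has margin $\eta/2$.*

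(ii) *There are $R_1>R_0$ and $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,R_0]$ and to $0$ on $[R_1,\infty)$, with the following property. Let $P$ be an orthogonal projection. Let $F_\sigma$, $0\le\sigma\le1$, have margin $\eta$ and satisfy $\|F_\sigma x-F_{\sigma'}x\|\le M|\sigma-\sigma'|\|Px\|$. Then $x\mapsto F_{\chi(\|Px\|)}x$ has margin $\eta/2$.*

*Proof.* In (i) we may assume $\|h\|=1$. The expressions in (7) are Lipschitz on bounded sets, with constants independent of $H$, which gives the claim.

For (ii), let $\chi(r)$ be $1-(\eta'/M)\log(r/R_0)$ truncated to $[0,1]$. Suppose that $\|Px\|\ge\|Py\|$, and put $\sigma=\chi(\|Px\|)$. The increment of the new mapping differs from $F_\sigma x-F_\sigma y$ by at most
$$\eta'\|Py\|\log\frac{\|Px\|}{\|Py\|}\le\eta'\|x-y\|,$$
and by zero if $Py=0$. Apply (i). □

Fix orthonormal vectors $e,n$, and put $X=n^\perp$ and $W=\{e,n\}^\perp$. Points of $H$ are written as $se+w+an$, with $s,a\in\mathbb R$ and $w\in W$.

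**Lemma 5.** *Let $0<\ell<1$. Let $L_\sigma$, $0\le\sigma\le1$, be linear operators that fix $W$ pointwise, preserve $W^\perp$, and satisfy*
$$L_0=I,\quad L_1e=n,\quad\langle L_\sigma e,e\rangle\ge0,\quad\|L_\sigma-L_{\sigma'}\|\le2|\sigma-\sigma'|.$$
*If every $\ell L_\sigma$ has margin $\eta$, then there is $S:H\to H$ with margin $\eta/2$ such that $S=\ell L_1$ on $K$, $S-\ell I$ is bounded by a constant, and*
$$P_XS(se+w)=\ell(\nu se+w). \tag{8}$$
*Here $\nu=\nu(s,w)\ge0$, and $\nu=0$ when $se+w\in K$.*

*Proof.* Apply Lemma 4(ii) with $P=I$ and $R_0=1$, and set $Sx=\ell L_{\chi(\|x\|)}x$. □

The next lemma transfers an equation on the hyperplane $X$ to a variational inequality on the ball.

**Lemma 6.** *Given $\eta,R>0$ and $0<\ell<1$, there are $C_1\ge1$ and $\Phi:H\to H$ with the following property. Let $F$ have margin $\eta$ and satisfy $\sup_x\|Fx-\ell x\|\le R$. Then there is an admissible $A:H\to H$ such that:*

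(i) *$Ax$ is obtained from $x$ and $F(\Phi x)$ by a formula independent of $F$, and $\langle\Phi x,n\rangle\le C_1\delta$ for $x\in K_\delta$;*

(ii) *if $x$ is an $\varepsilon$-solution with $\varepsilon\le1/C_1$, then $y=\Phi(P_K(x-Ax))$ lies in $X$ and $\|P_XFy\|\le C_1\varepsilon$;*

(iii) *$\Phi$ maps $VI(K,A)$ bijectively onto $\{y\in X:P_XFy=0\}$.*

*Proof.* Put $r=\min\{\ell/9,\eta'/16\}$ and $\varrho=r^2/R$, and let $\Pi$ be the projection onto $B(0,r)$. Define
$$\begin{gathered}
\phi(x)=x-\sqrt{1-\|\Pi P_Xx\|^2}\;n,\qquad\Phi=\phi/\varrho,\qquad Gx=\varrho F(\Phi x),\\
Ax=Gx-4rx+\theta(x)\,\Pi(x-n),
\end{gathered} \tag{9}$$
where $\theta(x)$ is $\langle Gx,n\rangle$ truncated to $[-2r,2r]$.

The mapping $\phi-I$ is $2r$-Lipschitz. Hence $G$ is $2$-Lipschitz, $A-G$ is $8r$-Lipschitz, and $\|x-y\|\le2\|\phi(x)-\phi(y)\|$. The pair $(\phi(x)-\phi(y),Gx-Gy)$ has margin $\eta$, so $A$ is admissible by Lemma 4(i). Moreover, $\langle\phi(x),n\rangle\le0$ on $K$, and therefore $\langle\phi(x),n\rangle\le2\delta$ on $K_\delta$. This proves (i) with $C_1=\max\{4/\varrho,3/r^2\}$.

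For (ii), note first that $\|\phi(x)-(x-n)\|\le r^2$ on $H$, which gives
$$\|Gx-\ell(x-n)\|\le2r^2. \tag{10}$$
Let $x$ be an $\varepsilon$-solution and $z=P_K(x-Ax)$. Then $x-Ax-z=tz$ with $t\ge0$, where $t=0$ unless $\|z\|=1$. Consequently,
$$\|Az+tz\|\le2\varepsilon<r^2. \tag{11}$$
We have $t\langle z,z-n\rangle\ge0$ and $\langle z,z-n\rangle\le\|z-n\|^2$. If $\|z-n\|>r$, then (9) and (10) yield
$$\langle Az+tz,z-n\rangle\ge(\ell-4r)\|z-n\|^2-4r^2\|z-n\|\ge r\|z-n\|^2,$$
contrary to (11). Thus $\|z-n\|\le r$. At such points neither truncation in the second line of (9) acts, and
$$Az=P_XGz-(4r-\theta(z))z. \tag{12}$$
In particular, $|\langle Az,n\rangle|\ge2r(1-r)>r^2$. So (11) forces $t>0$, whence $\|z\|=1$ and $\phi(z)=P_Xz\in X$. Since $\|P_Xz\|\le r$, every $u\in X$ has distance at least $\|u\|/2$ from the line $\mathbb Rz$. Now (11) and (12) give $\|P_XGz\|\le4\varepsilon$, which proves (ii).

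Taking $\varepsilon=0$, we see that all solutions lie in the cap $\{\|z\|=1,\ \|z-n\|\le r\}$, on which $\Phi$ is injective. Conversely, let $y\in X$ and $P_XFy=0$. Then $\ell\|y\|\le R$, so $\|\varrho y\|\le r/9$. The point $z=\varrho y+\sqrt{1-\|\varrho y\|^2}\,n$ lies in the cap and satisfies $\Phi z=y$. By (12), $Az$ is a negative multiple of $z$, so $z\in VI(K,A)$. □

## 3. Complexity Theorems

We first give a method and then show that neither term in its cost can be removed.

**Theorem 7.** *Let $\kappa>-1$. There is $C$ such that, for $0<\varepsilon\le1/2$ and $0\le\delta\le\infty$,*
$$Q(\varepsilon,\delta)\le C\left(\frac1{\varepsilon+\delta}+\log^2\frac1\varepsilon\right). \tag{13}$$
*The bound is attained by a deterministic method.*

*Proof.* We may assume $\delta\le1$. If $\|A0\|>6$, then $\|x-Ax\|\ge4$ on $K$. In that case $P_K(I-A)$ is a contraction of $K$ with ratio $1/2$, and its iteration suffices.

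Assume that $\|A0\|\le6$. Put $\varepsilon_1=\varepsilon/131$. Choose a step $\xi$ of order $\varepsilon+\delta$ such that $25/\xi$ is an integer and
$$(1/m+6C_0)\,\xi\le\delta+\varepsilon_1. \tag{14}$$
Set $t_j=25-j\xi$. The mapping $-A/25$ is a contraction of $K$ into $B(0,7/25)$. Iterating it $O(\log(1/\varepsilon))$ times gives $x_0\in B(0,7/25)$ with $\|A_{t_0}x_0\|\le\xi$.

We first follow the zeros of $A_t$ as $t$ decreases. Suppose that $\|A_{t_j}x_j\|\le\xi$, and that
$$t_j>0,\qquad\|x_j\|\le1-\varepsilon_1+\xi/m. \tag{15}$$
For $t\in[t_{j+1},t_j]$ we have $\|A_tx_j\|\le3\xi$, and $B(x_j,6C_0\xi)\subset K_\delta$ by (14). Thus Lemma 3 can be applied indefinitely, starting from $x_j$. The iterates converge to a zero $x(t)\in K_\delta$ of $A_t$, which is unique by (6). Two applications with $t=t_{j+1}$ give $x_{j+1}$ with $\|A_{t_{j+1}}x_{j+1}\|\le\xi$.

Stop at the first index $J$ for which (15) fails. This takes $O(1/\xi)$ evaluations. By (6),
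$$t_J=0\quad\text{or}\quad\|x(t_J)\|>1-\varepsilon_1. \tag{16}$$
Also by (6), the curve $x(t)$ is $(2/m)$-Lipschitz on $[t_J,25]$.

Next we bisect. For any $t\in[t_J,25]$, the stored points allow us to compute $\tilde x(t)$ with $\|A_t\tilde x(t)\|\le m\varepsilon_1$ in $O(\log(1/\varepsilon))$ evaluations. Then $\|\tilde x(t)-x(t)\|\le\varepsilon_1$. Call $t$ *inner* if $\|\tilde x(t)\|\le1-2\varepsilon_1$, and *outer* otherwise. The value $25$ is inner. If $t_J$ is inner, then $t_J=0$ by (16), and $\tilde x(0)$ is an $\varepsilon$-solution.

Otherwise, $O(\log(1/\varepsilon))$ bisections give an inner $t$ and an outer $t'$ with $|t-t'|\le m\varepsilon_1/2$. It follows that $1-5\varepsilon_1\le\|\tilde x(t)\|\le1$. Put $z=\tilde x(t)/\|\tilde x(t)\|$. Since $z=P_K(z+tz)$ and $A_t$ is $26$-Lipschitz,
$$\|z-P_K(z-Az)\|\le\|A_tz\|\le\varepsilon_1+26\cdot5\varepsilon_1=\varepsilon.\qquad\square$$

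**Theorem 8.** *Let $\kappa<0$ and $\dim H\ge4$. There are $c,\varepsilon_0\in(0,1)$ such that*
$$Q(\varepsilon,\delta)\ge c\log^2\frac1\varepsilon,\qquad0<\varepsilon\le\varepsilon_0,\quad0\le\delta\le\infty. \tag{17}$$
*The bound holds even for mappings that are admissible on all of $H$ and for which $VI(K,A)$ is a singleton.*

*Proof.* Choose $\ell\in(0,1)$ with $\lambda\ell^2>\gamma$. Let $L_\sigma$ rotate $e$ towards $n$ through the angle $\sigma\pi/2$ and fix $W$. Each $\ell L_\sigma$ has margin $\eta=\min\{1-\ell,\lambda\ell^2-\gamma\}$. Let $S$ be given by Lemma 5. We perturb $S$ so that locating the solution requires a binary search in which each comparison is itself a binary search.

*Step 1. The mappings.* Fix a small constant $\beta\in(0,1/4]$ and an integer $J\ge4$. For a string $\omega\in\{-1,1\}^J$ and $0\le j\le J$, set
$$z_j=\sum_{l=1}^j\omega_l\beta^l,\qquad I_j=(z_j-\beta^j,z_j+\beta^j),$$
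$$\zeta_j(y)=\beta^{j+1}\min\{1,\,2(1-\beta^{-j}|y-z_j|)_+\}.$$
The function $\zeta_j$ is $2\beta$-Lipschitz and vanishes outside $I_j$. It equals $\beta^{j+1}$ on the middle half of $I_j$, which contains $I_{j+1}$ when $j<J$. Therefore the functions
$$\varphi=\sum_{j=0}^{J-1}\omega_{j+1}\zeta_j,\qquad\psi=\zeta_J \tag{18}$$
are $2\beta$-Lipschitz and vanish outside $(-1,1)$, and $\varphi(z_J)=z_J$.

For $f\in\{\varphi,\psi\}$, put $f^*(u,y)=uf(y/u)$ if $u>0$, and $f^*(0,y)=0$. Then $|f^*|\le2\beta u$. The partial derivatives of $f^*$ are bounded by $4\beta$ and $2\beta$, so $f^*$ is $6\beta$-Lipschitz.

Choose independent uniform strings for all $i\in\mathbb Z$, with associated $\varphi_i,\psi_i,z_{i,J}$. Independently, choose $i^*$ uniformly in $\{0,\dots,2^J-1\}$. Put $\varsigma_i=-1$ for $i\le i^*$ and $\varsigma_i=1$ for $i>i^*$. Take orthonormal $f_0,f_1\in W$, and let $f_i=f_{i\bmod2}$. With $\rho=2^{-J-1}$ and $u_i(s)=(\rho-|s-i\rho|)_+$, define
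$$g(se+w+an)=\sum_{i\in\mathbb Z}\Big[\varsigma_i\psi_i^*\big(u_i(s),\langle w,f_i\rangle\big)e-\varphi_i^*\big(u_i(s),\langle w,f_i\rangle\big)f_i\Big]. \tag{19}$$
On each slab $i\rho\le s\le(i+1)\rho$, only two consecutive terms can be nonzero. Hence $g$ is $24\beta$-Lipschitz, and $\|g\|\le4\beta\rho$. By Lemma 4(i), we can fix $\beta$, independently of $J$, so that $F=S+\ell g$ has margin $\eta/4$. Let $A$ be given by Lemma 6.

*Step 2. Approximate zeros determine $i^*$.* Put $\varepsilon'=\rho\beta^{J+1}/4$. We claim that
$$\|P_XF(se+w)\|\le\ell\varepsilon'\quad\Longrightarrow\quad i^*<s/\rho<i^*+1. \tag{20}$$
Choose $i$ with $u_i(s)\ge\rho/2$, and put $y=\langle w,f_i\rangle/u_i(s)$. The $f_i$-component of $P_XF$ gives $|y-\varphi_i(y)|\le\beta^{J+1}/2$. Since $\varphi_i$ is $1/2$-Lipschitz, $|y-z_{i,J}|\le\beta^{J+1}$. Thus $\psi_i(y)=\beta^{J+1}$, and
$$\psi_i^*\big(u_i(s),\langle w,f_i\rangle\big)\ge2\varepsilon'.$$
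Moreover, $\|w\|\le\varepsilon'+4\beta\rho\le1/2$, so $\nu=0$ in (8) unless $|s|>1/2$.

If $s\le i^*\rho$, then $\nu s\le0$, and every nonzero term of (19) has $\varsigma_i=-1$. The $e$-component of $F/\ell$ is then at most $-2\varepsilon'$. If $s\ge(i^*+1)\rho$, it is at least $2\varepsilon'$ for the same reason. This proves (20).

The $W$-component of $F(se+w)$ vanishes exactly when $w=\sum_iu_i(s)z_{i,J}f_i$. On the interval in (20), the $e$-component then equals $\ell\beta^{J+1}(u_{i^*+1}(s)-u_{i^*}(s))$, which has exactly one zero. By Lemma 6(iii), $VI(K,A)$ is a singleton.

*Step 3. Counting.* Let $J$ be the largest integer with $C_1\varepsilon\le\ell\varepsilon'$. For small $\varepsilon$, we have $J\ge4$, and $J$ has order $\log(1/\varepsilon)$. By Lemma 6 and (20), a method with $q$ evaluations of $A$ gives a procedure with $q+1$ evaluations of $F$ that finds $i^*$ whenever the method succeeds.

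One evaluation of $F$ requires $\varphi_i(y)$ and $\varsigma_i\psi_i(y)$ for at most two pairs $(i,y)$. Compute them as follows. For $j=0,1,\dots,J$ in turn, stop if $y\notin I_j$. Otherwise read bit $j+1$ of string $i$ if $j<J$, and read $\varsigma_i$ if $j=J$. This suffices because the intervals are nested.

A bit not read before is uniform conditionally on the past. Its two values give disjoint intervals $I_{j+1}$, so the computation continues after it with probability at most $1/2$. Hence each pair $(i,y)$ exposes at most two new bits in expectation. A sign $\varsigma_i$ is read only after all $J$ bits of its string. The expected number of distinct signs read is therefore at most $4(q+1)/J$.

Suppose that $q+1\le J^2/48$. By Markov's inequality, more than $J/2$ signs are read with probability at most $1/6$. For fixed strings and a fixed seed, the procedure is a binary decision tree in the signs. This tree has at most $2^{J/2}$ leaves of depth at most $J/2$, and each leaf names one value of $i^*$. The probability of success is thus at most
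$$\frac16+2^{-J/2}<\frac12.$$
So the method succeeds with probability less than $1/2$ on some instance. This proves (17). □

**Theorem 9.** *Let $\kappa>-1$ and $\gamma\le\lambda\mu^2/500$. There are $c,\varepsilon_0\in(0,1)$ and $C>0$ such that*
$$Q(\varepsilon,\delta)\ge\frac c{\varepsilon+\delta} \tag{21}$$
*whenever $\varepsilon>0$, $\delta\ge0$, $\varepsilon+\delta\le\varepsilon_0$, and $\dim H\ge C\log(1/(\varepsilon+\delta))$. The bound holds even for mappings that are admissible on all of $H$ and for which $VI(K,A)$ is a singleton.*

*Proof.* The assumptions give $\lambda<500/499$. Put
$$\ell=\frac15,\qquad\beta=\frac\lambda{15}\le\frac1{12},\qquad\eta=\frac\lambda{450}-\gamma>0.$$

*Step 1. Hiding one direction.* Let $v\in W$ be a unit vector, and let $0\le\sigma\le1$. For $x=se+w+an$, put $\omega=\langle w,v\rangle$ and
$$\begin{gathered}
b=a+2\sigma\beta(\omega-1)_+,\qquad z=\sigma(1-\beta)(\omega+b-2)_+,\\
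G_{\sigma,v}x=-be+(w-zv)+(s+b+z)n.
\end{gathered} \tag{22}$$
For $\sigma=0$, this is the linear operator $Lx=-ae+w+(s+a)n$, whose norm is at most $2$. For every $\sigma$,
$$a\le1\ \text{ and }\ \langle w,v\rangle\le1\quad\Longrightarrow\quad G_{\sigma,v}x=Lx. \tag{23}$$
Thus an evaluation at height $a\le1$ detects $v$ only if it is already correlated with $v$. In contrast, for $\sigma=1$ a single evaluation with $w=0$ and $a>2$ reveals $v$.

We show that $\ell G_{\sigma,v}$ has margin $\eta$. Since $G_{\sigma,v}x=L(se+w+bn)+z(n-v)$, its Lipschitz constant is at most $4(1+2\beta)\le14/3$. This gives the first inequality in (7).

Write $y=s+b+z$, let $\Delta$ denote increments between two points, and put $h=\Delta x$ and $k=\Delta G_{\sigma,v}$. Substituting $\Delta s=\Delta y-\Delta b-\Delta z$, we obtain
$$\langle k,h\rangle=(\Delta b)^2+\|\Delta w\|^2+\Delta z(\Delta b-\Delta\omega)-\Delta y(\Delta b-\Delta a). \tag{24}$$
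Here $\Delta z=\vartheta(\Delta b+\Delta\omega)$ for some $\vartheta\in[0,1-\beta]$. So the third term is at least $-(1-\beta)\|\Delta w\|^2$. The modulus of the last term is at most
$$2\beta|\Delta y|\|\Delta w\|\le2\beta(\Delta y)^2+\frac\beta2\|\Delta w\|^2.$$
Since $\|k\|\ge|\Delta y|$, it follows that
$$\langle k,h\rangle+3\beta\|k\|^2\ge\mathcal E:=(\Delta b)^2+\frac\beta2\|\Delta w\|^2+\beta(\Delta y)^2. \tag{25}$$
We also have $|\Delta s|\le|\Delta y|+2|\Delta b|+\|\Delta w\|$ and $|\Delta a|\le|\Delta b|+2\beta\|\Delta w\|$. By the Cauchy–Schwarz inequality,
$$\|h\|^2\le\left[\left(\frac3\beta+4\right)+\frac2\beta+(1+8\beta)\right]\mathcal E\le\frac6\beta\,\mathcal E.$$
Because $\lambda\ell=3\beta$, we conclude that
$$\langle\ell k,h\rangle+\lambda\|\ell k\|^2\ge\frac{\ell\beta}6\|h\|^2=(\gamma+\eta)\|h\|^2,$$
as required.

The operators $L_\sigma=(1-\sigma)I+\sigma L$ satisfy
$$\langle L_\sigma x,x\rangle+3\beta\|L_\sigma x\|^2\ge(1-\sigma)s^2+\|w\|^2+a^2+3\beta(\sigma s+a)^2\ge\beta\|x\|^2,$$
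where we used $(\sigma s+a)^2\ge\sigma^2s^2/2-a^2$ and $1-\sigma+\sigma^2\ge3/4$. So each $\ell L_\sigma$ has margin $\eta$. Since $\|L-I\|\le2$, Lemma 5 applies to this path. Let $S$ be the resulting mapping.

Finally, let $Px=w+an$. From (22), with an absolute constant $M$,
$$\|G_{\sigma,v}x-G_{\sigma',v'}x\|\le M\big(|\sigma-\sigma'|+\|v-v'\|\big)\|Px\|. \tag{26}$$
Take $\chi$ and $R_1$ from Lemma 4(ii) with $R_0=7/\beta$, and set
$$N_{\sigma,v}x=G_{\sigma\chi(\|Px\|),v}x-Lx.$$
Then $\ell(L+N_{\sigma,v})$ has margin $\eta/2$; in particular, $N_{\sigma,v}$ is $7$-Lipschitz. It vanishes when $\sigma=0$ or $\|Px\|\ge R_1$. By (26), it is bounded by $MR_1$ and is $MR_1$-Lipschitz in each of $\sigma$ and $v$.

*Step 2. A chain of hidden directions.* Let $D$ be a large constant, let $\rho>0$ be small, and put
$$J=\left\lfloor\frac1{4D\rho}\right\rfloor,\qquad d=\lceil8R_1^2\log(4J^2)\rceil.$$
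Assume $\dim H\ge2d+2$, and take orthogonal $d$-dimensional subspaces $W_0,W_1$ of $W$. Choose $v_0,\dots,v_J$ independently, with $v_j$ uniform on the unit sphere of $W_{j\bmod2}$. Define a path of unit vectors by
$$v(j+u)=\cos(\pi u/2)\,v_j+\sin(\pi u/2)\,v_{j+1},\qquad0\le u\le1,\quad0\le j<J,$$
with $v(\tau)=v_0$ for $\tau\le0$ and $v(\tau)=v_J$ for $\tau\ge J$. Put
$$p(\tau)=\begin{cases}\max\{\tau,-10\},&\tau\le0,\\0,&0\le\tau\le J,\\\min\{\tau-J,10\},&\tau\ge J,\end{cases}\qquad\sigma(\tau)=\min\{1,10-|p(\tau)|\}.$$
For $x=se+w+an$, evaluate $p,\sigma,v$ at $\tau=s/D$ and set
$$g(x)=8e+p(e-n)+N_{\sigma,v}(x-pn). \tag{27}$$
We call the last summand the *hidden term*. Define
$$Fx=Sx+\ell\rho\,g(x/\rho). \tag{28}$$

Since $Ln=n-e$, we have $Lx+g(x)=(L+N_{\sigma,v})(x-pn)+8e$. If $\tau$ is held fixed, $\ell(L+g)$ therefore has margin $\eta/2$. The right side of (27) is Lipschitz in $\tau$, uniformly in $x$, $J$, and the $v_j$. By Lemma 4(i), we can fix $D$ so large that $\ell(L+g)$ has margin $\eta/4$. Enlarging $D$, we ensure the same for (28) with the hidden term deleted.

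For small $\rho$, the hidden term of (28) vanishes outside $B(0,1/2)$, because
$$\rho\big(D(J+10)+R_1+10\big)\le\frac12. \tag{29}$$
Thus an increment of $F$ has margin $\eta/4$ if both points lie in $K$, or if both lie outside $B(0,1/2)$. Any other two points are at distance at least $1/2$. For them, $\|F-S\|=O(\rho)$ and Lemma 4(i) give the same conclusion when $\rho$ is small.

So $F$ has margin $\eta/4$, and $F-\ell I$ is bounded independently of $\rho$. Let $A$ be given by Lemma 6.

*Step 3. Approximate zeros lie at the end of the chain.* We claim that, for $x=\rho(se+w)$,
$$\|P_XFx\|\le\ell\beta\rho\quad\Longrightarrow\quad\|w\|<R_1\ \text{ and }\ \langle w,v_J\rangle>1. \tag{30}$$
Suppose first that $x\notin K$. Then $P_XFx=\ell\rho[(\nu s+8+p)e+w]$ with $\nu\ge0$. Hence $\|w\|\le\beta$ and $\rho|s|>1/2$. By (29), $p=\pm10$ with the sign of $s$. So $|\nu s+8+p|\ge2$, a contradiction.

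Therefore $x\in K$, and
$$P_XFx=\ell\rho\,[(8-b)e+w-zv].$$
Here $b$ and $z$ are given by (22), with $a=-p$ and with $\hat\sigma=\sigma(\tau)\chi(\|w-pn\|)$ in place of $\sigma$. We get $|b-8|\le\beta$ and $\|w-zv\|\le\beta$, and hence
$$z+6-2\beta\le\omega+b-2\le z+6+2\beta. \tag{31}$$
The upper estimate and (22) give $\beta z\le6$. Since $p=2\hat\sigma\beta(\omega-1)_+-b$, it follows that $|p|<9$. Moreover, $\|w-pn\|\le z+\beta+9\le R_0$. Thus $\hat\sigma=1$.

The lower estimate in (31) now gives $\beta z\ge(1-\beta)(6-2\beta)\ge5$. Consequently $\omega>1$ and
$$p=2\beta(\omega-1)-b\ge2-5\beta>0.$$
This means that $\tau>J$ and $v=v_J$, which proves (30).

For an exact zero, the same equations give $b=8$, $\beta z=6(1-\beta)$, $w=zv_J$, and $p=4-14\beta$. These relations determine a single point, and that point is a zero. By Lemma 6(iii), $VI(K,A)$ is a singleton.

*Step 4. Counting.* Take $\rho=C_1(\varepsilon+\delta)/(\ell\beta)$. For suitable $\varepsilon_0$ and $C$, all the requirements above on $\rho$ and $\dim H$ hold.

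Consider a $\delta$-method with $q$ evaluations, where $q+2\le J$. By Lemma 6, it gives a procedure that evaluates $F$ at points $x_1,\dots,x_{q+1}$ and returns a point $x_{q+2}$. Write $x_j=\rho(s_je+w_j+a_jn)$. Then $a_j\le1$ by Lemma 6(i). If the method succeeds, $w_{q+2}$ satisfies the conclusion of (30).

Run the procedure with modified answers: at the $j$th evaluation, delete the hidden term if $s_j/D>j$. The $j$th modified answer involves only $v_0,\dots,v_j$. In this run, therefore, $x_j$ is independent of $v_j,\dots,v_J$. By Lemma 1, with probability at least $1-J^2\exp(-d/(8R_1^2))\ge3/4$, every $j\le q+2$ satisfies
$$\|w_j\|\ge R_1\quad\text{or}\quad\langle w_j,v_i\rangle\le\tfrac12\ \text{ for all } j\le i\le J. \tag{32}$$

Assume (32), and suppose that $\tau=s_j/D>j$. Then $a_j-p(\tau)\le1$. Moreover, either $\|w_j\|\ge R_1$ or $\langle w_j,v(\tau)\rangle\le1$. By the cutoff or by (23), the deleted term was zero. By induction, the modified run coincides with the true run. But (32) with $j=q+2$ excludes the conclusion of (30).

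The method thus succeeds with probability at most $1/4$ on average, and hence on some instance. We conclude that $Q(\varepsilon,\delta)\ge J-1$, which proves (21). □

Combining the three theorems gives the exact orders.

**Corollary 10.** *Let $\lambda\mu^2-\mu<\gamma<\lambda\mu^2$, and let $\varepsilon>0$ be sufficiently small.*

(i) *If $\dim H\ge4$, then $Q(\varepsilon,\infty)=\Theta(\log^2(1/\varepsilon))$.*

(ii) *If $\gamma\le\lambda\mu^2/500$ and $\dim H\ge C\log(1/\varepsilon)$ for a suitable constant $C$, then, uniformly in $0\le\delta\le\infty$,*
$$Q(\varepsilon,\delta)=\Theta\left(\frac1{\varepsilon+\delta}+\log^2\frac1\varepsilon\right). \tag{33}$$

*Proof.* Theorems 7 and 8 give (i). For (ii), use Theorem 9 as well when $\varepsilon+\delta\le\varepsilon_0$. When $\varepsilon+\delta>\varepsilon_0$, the first term in (33) is bounded, and Theorem 8 suffices for the lower bound. □

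*Remark 11.* The values $\mu=1$, $\lambda=1/2$, and $\gamma=1/1000$ satisfy the parameter assumptions of Corollary 10(ii). More generally, every $\kappa\in(-1,0)$ occurs, with $\mu=1$, $\lambda=-500\kappa/499$, and $\gamma=\lambda/500$. In the setting of (33), the unrestricted order is attained exactly when $\delta$ is at least of order $1/\log^2(1/\varepsilon)$.

## 4. A Note on the Theorem of Shehu Revisited by Wu and Cheng

When $\kappa>0$, as in [2, 3], the mapping $P_K(I-(\kappa/\mu)A)$ is a contraction of $K$ with ratio $\sqrt{1-\kappa^2}$. So $q$ evaluations in $K$ locate the solution with an error that decays geometrically in $q$.

Our examples keep the two properties on which the argument of [3] rests: $A$ is one-to-one, and the solution set is a singleton. Nevertheless, for $\kappa<0$ no method retains a uniform geometric rate.

**Corollary 12.** *Let $q\ge1$, and let a deterministic method return $x\in K$ after at most $q$ evaluations. In each of the following cases there is an admissible $A:H\to H$, depending on the method and on $q$, such that $VI(K,A)=\{\bar x\}$ and the stated inequality holds. The constants $c,C>0$ depend only on $\lambda,\gamma,\mu$.*

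(i) *If $\kappa<0$ and $\dim H\ge4$, then $\|x-\bar x\|\ge\exp(-C\sqrt q)$.*

(ii) *If $\kappa>-1$, $\gamma\le\lambda\mu^2/500$, $\dim H=\infty$, and all evaluations are made in $K$, then $\|x-\bar x\|\ge c/q$.*

*Proof.* The residual in (5) is $3$-Lipschitz and vanishes at $\bar x$. So a point of $K$ that is not an $\varepsilon$-solution has distance at least $\varepsilon/3$ from $\bar x$. For (i), apply Theorem 8 with $\varepsilon=\varepsilon_0\exp(-\sqrt{q/c})$. For (ii), apply Theorem 9 with $\delta=0$ and $\varepsilon=\min\{c,\varepsilon_0\}/(2q)$. □

*Remark 13.* Part (ii) applies to scheme (4) with any rule for choosing $\alpha_j,\beta_j\in(0,1)$ and $s_j>0$ from the previous evaluations. It applies equally to projected extragradient schemes that evaluate $A$ only in $K$.

*Remark 14.* We have not determined the exact order at $\kappa=0$, and we claim no upper bound for $\kappa\le-1$, where $A=-\mu I$ is admissible and Lemma 2 fails. The constant $500$ has not been optimized. We do not know whether (21) holds throughout $-1<\kappa<0$ without a restriction on $\gamma/(\lambda\mu^2)$.
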